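# A NOTE ON THE CONVERSE OF THE CONTRACTION APPROACH TO DYNAMIC PROGRAMMING WITH UNBOUNDED REWARDS

Claude

*Autonomous unpublished manuscript*

> For Markov decision processes, van Nunen and Wessels obtain one-stage contraction by changing the weights in a supremum norm. For nonlinear operators the known changes of metric lose the supremum form. This note determines when that form can be kept, for programs with countably many states, compact action sets and a continuous return function on an invariant product of compact intervals. The policy operators strictly decrease some supremum metric if and only if every history-dependent policy with stopping has a unique value. If the effect of terminal rewards on such policies decays at rate $\beta<1$ in each state, every contraction factor above $\beta$ can be achieved. For monotone irreducible programs with connected action sets and attainable extreme values, a change of utility scale in each state suffices. For finitely many states, the infimum of the resulting discount factors is given by an ordinal formula.

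Van Nunen and Wessels [13] show that Lippman's conditions [10] for Denardo's $N$-stage contraction [5] yield one-stage contraction in another weighted supremum norm, with almost no loss in the rate. Van Hee and Wessels [7] characterize the Markov decision processes for which such weights exist. Later work uses vector-valued distances (Toda [16]) or, for nonlinear return functions, a logarithmic scale (Marinacci and Montrucchio [11]). In their third remark, van Nunen and Wessels point out what is lost for general operators. The metrics of Walter [17] and Fox turn any multistage contraction into a one-stage contraction, but they need not be suprema over the states. Yet it is the supremum form that is used to pass from the policy operators to the optimal operator, and to update the states in any order [2].

The same limitation applies to the converses of Banach's theorem by Janos [8] and Meyers [12], and to their analogues for families of maps [1]. For affine maps in finite dimensions, a converse of supremum type goes back to Chazan and Miranker [4]. Gurney [6] obtains product ultrametrics from the nested box condition of [2], with strict contraction required only along orbits. For deterministic recursive utility, Koopmans, Diamond and Williamson [9] construct a utility scale in which the operators are nonexpansive. The present note gives a converse of supremum type for nonlinear operators. It also extends the theorem of [9] to many states and to contraction.

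We use Denardo's model. The state space $S$ is finite or countable. For each $x\in S$ there is a nonempty compact metric action space $A(x)$ and a compact interval $X_x$ of possible values. No common bound on these intervals is imposed. The set $X=\prod_x X_x$ has the product topology. The return $h(x,a,u)$ lies in $X_x$ and is continuous in $(a,u)\in A(x)\times X$. For a policy $f\in\prod_xA(x)$ put

$$(T_fu)(x)\equiv h(x,f(x),u),\qquad (Uu)(x)\equiv\max_{a\in A(x)}h(x,a,u).$$

A *supremum metric* is a metric on $X$ that induces the product topology and has the form

$$d(u,u')=\sup_{x\in S}d_x(u(x),u'(x)),$$

where $d_x$ is a metric on $X_x$. For a positive function $w$ we write $\|u\|_w=\sup_x|u(x)|/w(x)$.

To state the conditions, we allow stopping. Adjoin to $A(x)$ a disjoint copy of $X_x$, call the union $\bar A(x)$, and put $h(x,s,u)=s$ for the new action $s$ ("stop and receive $s$"). A *history* with $n\geq0$ transitions is a sequence $\eta=(x_0,\dots,x_n)$ of states. A *plan* $\pi$ assigns an element of $\bar A(x)$ to each history ending in $x$. A *valuation* of $\pi$ assigns a number $V(\eta)\in X_x$ to each such history, subject to

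$$V(\eta)=h\big(x,\pi(\eta),(V(\eta y))_{y\in S}\big).\tag{1}$$

Let $e_n(x)$ be the maximum of $|V(x)-V'(x)|$ over all plans and all pairs $V,V'$ that satisfy (1), for the same plan, at the histories with fewer than $n$ transitions. Thus $e_n(x)$ is the largest effect that terminal rewards at time $n$ can have in state $x$. It is nonincreasing in $n$, and $e_n(x)\to0$ is a condition of the same kind as Streufert's biconvergence [15]. Put

$$\beta^*\equiv\sup_{x\in S}\ \limsup_{n\to\infty}e_n(x)^{1/n}.$$

**THEOREM 1.** (a) *In this model the following are equivalent:*

(i) *every plan has exactly one valuation;*

(ii) *$e_n(x)\to0$ for every $x\in S$;*

(iii) *there is a supremum metric with $d(T_fu,T_fu')<d(u,u')$ for all $f$ and all $u\neq u'$.*

(b) *If $\beta^*<\rho<1$, there are a supremum metric $d$ and a positive function $v$ such that, for all $f,u,u'$,*

$$d(T_fu,T_fu')\leq\rho\,d(u,u'),\qquad \|u-u'\|_v\leq d(u,u').$$

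*Conversely, the existence of such $d$ and $v$ implies $\beta^*\leq\rho$.*

(c) *The metrics in* (a) *and* (b) *can be chosen so that $U$ satisfies the same inequality as the $T_f$.*

No linearity, monotonicity or Lipschitz condition is assumed, and the convergence of $e_n(x)$ need not be uniform in $x$.

Under further conditions, $d_x$ can be replaced by a difference of utilities. Write $x\to y$ if $h(x,a,u)$ is strictly increasing in $u(y)$ for every $a\in A(x)$ and all values of the other coordinates. The conditions, modelled on those of [9], are these:

(K1) Each $A(x)$ is connected, and $h$ is nondecreasing in $u$.

(K2) For all $x,y\in S$ there is a path $x\to\cdots\to y$ of positive length.

(K3) $X_x=[u^-(x),u^+(x)]$ with $u^-(x)<u^+(x)$, and $T_{f^-}u^-=u^-$, $T_{f^+}u^+=u^+$ for some policies $f^-,f^+$.

Call $(s,t)$ an *$n$-link* at $x$ if it is one of the pairs $(V(x),V'(x))$ in the definition of $e_n(x)$. For an interval $I=[s,t]\subset X_x$, let $N_n(I)$ be the least number of $n$-links in a chain from $s$ to $t$. It is $0$ if $s=t$, and $\infty$ if there is no chain. An *inner interval* is a compact interval in the interior of some $X_x$.

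**THEOREM 2.** *Assume* (i) *and* (K1)–(K3). *Then*

$$\kappa\equiv\limsup_{n\to\infty}N_n(I)^{1/n}$$

*is the same for all nondegenerate inner intervals in all states, and $1/\kappa\leq\beta^*$. Moreover:*

(a) *For $\rho=1$, and for every $\rho$ with $1/\kappa<\rho<1$, there are continuous strictly increasing functions $\varphi_x$ on the interiors of the $X_x$ such that*

$$|\varphi_x(h(x,a,u))-\varphi_x(h(x,a,u'))|\leq\rho\sup_y|\varphi_y(u(y))-\varphi_y(u'(y))|\tag{2}$$

*for all $x$, all $a\in A(x)$ and all $u,u'$ with interior coordinates.*

(b) *If $S$ is finite and $\rho<1$, these functions extend continuously to the $X_x$, and* (2) *holds on all of $X$.*

(c) *In no supremum metric do the $T_f$ have a common contraction factor below $1/\kappa$.*

Together with monotonicity, (2) with $\rho<1$ is Blackwell's discounting condition [3]. For finite $S$, a program satisfying (i) and (K1)–(K3) is therefore a discounted program in suitable utility scales exactly when $\kappa>1$. The infimum of its discount factors is then $1/\kappa$. This number is ordinal: increasing homeomorphisms of the intervals $X_x$ leave it unchanged.

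Theorem 1 rests on Lemmas 1–3, and Theorem 2 on Lemmas 4 and 5.

**LEMMA 1.** *Every plan has a valuation, and* (i) *is equivalent to* (ii).

**PROOF.** The plans form a compact product space, as do the functions $V$. Each equation (1) defines a closed set. For a fixed plan, backward induction solves the equations at histories with fewer than $n$ transitions, so compactness gives a valuation.

Suppose $e_n(x)\geq\varepsilon>0$ for all $n$. Consider the triples $(\pi,V,V')$ that satisfy those equations and have $|V(x)-V'(x)|\geq\varepsilon$. They form a decreasing sequence of nonempty compact sets, and a common point contradicts (i). Conversely, at a history ending in $x$, two valuations of one plan differ by at most $e_n(x)$ for every $n$. This follows by considering the continuation of the plan from that history. ∎

By a *relation* we mean a family $R=(R_x)_{x\in S}$ of closed symmetric sets $R_x\subset X_x\times X_x$, each containing the diagonal. Let $\Omega$ be the largest relation, and define

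$$(\Gamma R)_x\equiv\big\{(h(x,a,u),h(x,a,u')):\ a\in\bar A(x),\ (u(y),u'(y))\in R_y\text{ for all }y\big\}.$$

This is again a relation, by compactness and because stopping is allowed. The map $\Gamma$ preserves inclusion. A plan can be continued independently after different first transitions, so $(\Gamma^n\Omega)_x$ is the set of $n$-links at $x$.

Fix a positive function $w\geq e_0$ such that, for each $\varepsilon>0$, only finitely many $x$ have $e_0(x)>\varepsilon w(x)$. Since $e_0(x)$ is the length of $X_x$, the distance $\|u-u'\|_w$ induces the product topology. Put

$$|R|\equiv\sup_x\ \max_{(s,t)\in R_x}|s-t|/w(x),\qquad E_n\equiv|\Gamma^n\Omega|=\sup_xe_n(x)/w(x).$$

For a decreasing sequence of relations,

$$R^k\downarrow R\quad\text{implies}\quad\Gamma R^k\downarrow\Gamma R\ \text{ and }\ |R^k|\downarrow|R|.\tag{3}$$

For the first assertion, take a cluster point of the triples $(a,u,u')$ that represent a given pair in $(\Gamma R^k)_x$. The second holds in each state by compactness. The choice of $w$ reduces the supremum to finitely many states, up to an arbitrarily small error. In particular, (ii) implies $E_n\to0$.

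Let $B(\varepsilon)$ be the relation given by $|s-t|\leq\varepsilon w(x)$. Call a relation *thick* if it contains $B(\varepsilon)$ for some $\varepsilon>0$.

**LEMMA 2.** *Let $b_j>E_j$ for all $j\geq0$. Suppose that, for each $n$, we have $b_{n+j}>E_j$ for all sufficiently large $j$. Then there are thick relations $R^n$, $n\in\mathbb Z$, with*

$$R^n=\Omega\ \ (n\leq0),\qquad\Gamma R^n\subset R^{n+1}\ \ (n\in\mathbb Z),\qquad|R^n|<b_n\ \ (n\geq0).$$

**PROOF.** We construct $R^n$ for $n\geq0$ so that

$$|\Gamma^jR^n|<b_{n+j}\quad\text{for all }j\geq0.$$

This holds for $R^0=\Omega$. Given $R^n$, put $R^{n+1}=\Gamma R^n\cup B(\varepsilon)$. For all $j$ beyond some $j_0$, and whatever $\varepsilon$ is,

$$|\Gamma^jR^{n+1}|\leq E_j<b_{n+1+j}.$$

For each $j\leq j_0$, (3) shows that $|\Gamma^jR^{n+1}|$ decreases to $|\Gamma^{j+1}R^n|<b_{n+1+j}$ as $\varepsilon\downarrow0$. A sufficiently small $\varepsilon>0$ therefore works. ∎

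The next lemma is the main step. It is natural to give each pair in $R^n$ a price and to measure distance by the cheapest chain. However, chains in different states may use their long and short steps in different orders. Combining them through $h$ then costs the sum of their prices, where the maximum is needed. We avoid this by making all states follow one timetable. (Ordered products of neighbourhoods also occur in the Birkhoff–Kakutani metrization of groups.)

**LEMMA 3.** *Let $R^n$ be as in Lemma 2. Let $L$ be an infinite set of nonnegative integers containing $0$. Let $p_n\in(0,1]$, $n\in L$, tend to zero, and suppose*

$$K\equiv\sum_{n\in L}|R^n|/p_n<\infty.$$

*Then there are pseudometrics $D^m_x$ on $X_x$, $m\geq0$, such that*

$$D^m_x(s,t)\leq p_n\quad\text{if }n\in L\text{ and }(s,t)\in R^{n-m}_x,\tag{4}$$

$$|s-t|\leq Kw(x)D^0_x(s,t),\tag{5}$$

$$D^m_x(h(x,a,u),h(x,a,u'))\leq\sup_yD^{m+1}_y(u(y),u'(y)).\tag{6}$$

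**PROOF.** Choose pairwise disjoint progressions $G_n=g_n+p_n\mathbb Z\subset\mathbb R$, $n\in L$. This can be done successively, since each $g_n$ has to avoid only a countable set.

An *$m$-journey* from $s$ to $t$ in $X_x$ is a finite sequence $s=s_0,\dots,s_k=t$, with times $\tau_1<\dots<\tau_k$, such that for each $i$ there is an $n\in L$ with

$$\tau_i\in G_n,\qquad(s_{i-1},s_i)\in R_x^{n-m}.$$

We allow $k=0$. Let $D^m_x(s,t)$ be the infimum of those $r>0$ for which *every* time window $(\tau,\tau+r]$ contains an $m$-journey from $s$ to $t$ and one from $t$ to $s$.

Every window of length $p_n$ meets $G_n$, which gives (4). Taking $n=0$ shows that $D^m_x\leq1$. The function $D^m_x$ is symmetric and vanishes on the diagonal. The triangle inequality follows by splitting a window in two and concatenating journeys. The pseudometric $D_x^m$ is continuous by (4), because $R^{n-m}$ is thick and $p_n\to0$.

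For (5), let $r>D^0_x(s,t)$. For every $\tau$,

$$|s-t|/w(x)\leq\sum_{n\in L}|R^n|\cdot\#\big(G_n\cap(\tau,\tau+r]\big).$$

The integral of the $n$th count over $0\leq\tau\leq Z$ is at most $r(Z+r+1)/p_n$. Integrating, dividing by $Z$ and letting $Z\to\infty$ gives $|s-t|/w(x)\leq Kr$.

For (6), suppose first that $u$ and $u'$ differ in finitely many coordinates. Let $r$ exceed the right side of (6), and fix a window of length $r$. For each of these coordinates $y$, choose an $(m+1)$-journey from $u(y)$ to $u'(y)$ in the window. Run the journeys simultaneously. The vector then moves from $u$ to $u'$ in finitely many steps.

At a time in $G_n$, every coordinate either stays where it is or moves by a pair in $R^{n-m-1}$. Hence $h(x,a,\cdot)$ moves by a pair in $(\Gamma R^{n-m-1})_x\subset R_x^{n-m}$. This gives an $m$-journey from $h(x,a,u)$ to $h(x,a,u')$ in the same window. The opposite direction is treated in the same way, so (6) holds.

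For general $u'$, apply this to the vectors that equal $u'$ on a finite set and $u$ elsewhere. Let the finite set increase to $S$, and use the continuity of $h$ and $D^m_x$. ∎

**PROOF OF THEOREM 1.** Assume (ii). We choose the parameters of Lemmas 2 and 3, and multipliers $c_m$, as follows.

For (a), take $b_j=E_{\lfloor j/2\rfloor}+2^{-j}$. Then $|R^n|\to0$. Choose $L=\{0=n_0<n_1<\cdots\}$ with $|R^{n_i}|\leq4^{-i}$. Put $p_{n_i}=2^{-i}$ and $c_m=2-2^{-m}$.

For (b), whose hypothesis implies (ii), choose $\beta^*<\delta<\gamma<\sigma<\rho$. Take $w$ so large that also $w(x)\geq\sup_n\delta^{-n}e_n(x)$. Then $E_j\leq\delta^j$. Let $L$ consist of all nonnegative integers, and put $b_j=2\gamma^j$, $p_n=\sigma^n$ and $c_m=\rho^{-m}$.

In both cases $K<\infty$. Write $D^m(u,u')=\sup_xD^m_x(u(x),u'(x))$, and define

$$d_x\equiv\sup_{m\geq0}c_mD^m_x,\qquad\text{so that}\qquad d=\sup_{m\geq0}c_mD^m.$$

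This is Fox's formula in the form of [13, Lemma 3], with $D^m$ in place of the distance between $m$th iterates. Bounded increasing multipliers are used similarly in [1].

Since $R^{n-m}=\Omega$ for $n\leq m$, (4) shows that $c_mD^m\to0$ uniformly. For each fixed $m$, (4) and thickness show that $D^m(u,u')\to0$ uniformly as $\|u-u'\|_w\to0$. The same therefore holds for $d$. By (5), $d(u,u')\geq\|u-u'\|_v$ with $v=(K+1)w$. So $d$ is a supremum metric.

By (6),

$$c_mD^m(T_fu,T_fu')\leq\frac{c_m}{c_{m+1}}\,d(u,u').$$

In case (b) the ratio equals $\rho$. In case (a) it is less than one, and the supremum over $m$ on the left is attained because the terms tend to zero. This proves (iii) and the first part of (b).

Now assume (iii), and put

$$\psi(r)\equiv\max\{d(T_fu,T_fu'):\ f\text{ a policy},\ d(u,u')\leq r\}.$$

The maximum exists by compactness, so $\psi(r)<r$ for $r>0$. Given two valuations of one plan, let $r$ be the supremum of $d_x(V(\eta),V'(\eta))$ over all histories, where $x$ is the last state of $\eta$. It is finite because $d$ is bounded. Equation (1) gives $r\leq\psi(r)$, so $r=0$. With Lemma 1 this completes (a).

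If $d$ has contraction factor $\rho$, induction shows that

$$d_x(s,t)\leq\rho^n\operatorname{diam}(X,d)\quad\text{for every }n\text{-link }(s,t)\text{ at }x.\tag{7}$$

If also $d(u,u')\geq\|u-u'\|_v$, then $e_n(x)\leq v(x)\rho^n\operatorname{diam}(X,d)$. This completes (b).

For (c), write $\langle s,t\rangle$ for the closed interval with end points $s$ and $t$. Let $\bar d_x(s,t)$ be the $d_x$-diameter of $\langle s,t\rangle$. These are metrics, their supremum $\bar d$ dominates $d$, and $\bar d(u,u')\to0$ uniformly as $\|u-u'\|_w\to0$. So $\bar d$ is a supremum metric.

By the intermediate value theorem, any two points between $h(x,a,u)$ and $h(x,a,u')$ are values of $h(x,a,\cdot)$ at points $z,z'$ of the segment from $u$ to $u'$. Since $d(z,z')\leq\bar d(u,u')$, we obtain

$$\bar d(T_fu,T_fu')\leq\psi(\bar d(u,u')),$$

where $\psi(r)\leq\rho r$ in case (b). Given $u,u'$, let $f(x)$ be a maximizing action for $u$ if $Uu(x)\geq Uu'(x)$, and for $u'$ otherwise. Then $\langle Uu(x),Uu'(x)\rangle\subset\langle T_fu(x),T_fu'(x)\rangle$ for every $x$. Hence $\bar d(Uu,Uu')\leq\bar d(T_fu,T_fu')$. ∎

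From here on assume (i) and (K1)–(K3). The intermediate value argument just used shows, by induction on $n$, that any two points between the ends of an $n$-link form an $n$-link. Chains can therefore be clipped to a subinterval or split at a point. Thus $N_n$ is monotone under inclusion, and for $s\leq z\leq t$,

$$N_n([s,t])\leq N_n([s,z])+N_n([z,t])\leq N_n([s,t])+1.\tag{8}$$

We have $N_n\leq N_{n+1}$, since every $(n+1)$-link is an $n$-link. Padding chains to a common length and running them simultaneously gives

$$N_{n+1}\big(\langle h(x,a,u),h(x,a,u')\rangle\big)\leq\sup_yN_n\big(\langle u(y),u'(y)\rangle\big).\tag{9}$$

Finally, if $a\in A(x)$ and $u$ has interior coordinates, then $h(x,a,u)$ is interior. This is because $h(x,a,\cdot)$ is strictly increasing in at least one coordinate.

**LEMMA 4.** *Let $I\subset X_y$ be a nondegenerate compact interval, let $s$ be interior to $X_x$, and let $k\geq0$. Then there is an inner interval $J$, with $s$ in its interior, such that $N_{n+k}(J)\leq N_n(I)$ for all $n$.*

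**PROOF.** By (K2) and (ii) there is a path $x=x_0\to\dots\to x_j=y$, with $j\geq k$, for which $e_j(x)$ is smaller than the distance from $s$ to either end of $X_x$.

Choose $a_i\in A(x_i)$ and $u_i\in X$ for $0\leq i<j$. Regard $h(x_i,a_i,u_i)$ as a function of the coordinate $x_{i+1}$ alone. The composition of these functions is a continuous strictly increasing map $g:X_y\to X_x$. Its range has length at most $e_j(x)$, and (9) gives $N_{n+j}(g(I))\leq N_n(I)$.

Fix $t$ in the interior of $I$. For the choice $a_i=f^-(x_i)$, $u_i=u^-$, we have $g(u^-(y))=u^-(x)$, and hence $g(t)<s$. For the choice $a_i=f^+(x_i)$, $u_i=u^+$, we likewise have $g(t)>s$. The space of choices is connected, so some choice gives $g(t)=s$. Then $g(I)$ is a neighbourhood of $s$, and we take $J$ inside it. ∎

Every inner interval is covered by finitely many such neighbourhoods. Taking $n=0$ shows that each $N_k$ is finite on inner intervals. Taking $k=0$ shows that, for inner intervals $I,J$ with $I$ nondegenerate, there is a constant $C(I,J)$ with

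$$N_n(J)\leq C(I,J)N_n(I)\quad\text{for all }n.\tag{10}$$

Fix a nondegenerate inner interval $I_0$. Call a function $\mu$ of intervals *additive* if $\mu([s,t])=\mu([s,z])+\mu([z,t])$ whenever $s\leq z\leq t$.

**LEMMA 5.** *Let $0<\sigma\leq1$, and suppose that $\sigma^nN_n(I_0)$ is unbounded. Then there are nonnegative additive functions $\mu_0,\mu_1,\dots$ on the inner intervals with the following properties.*

(α) *$\sup_m\mu_m(I)<\infty$, and $\mu_0(I)>0$ if $I$ is nondegenerate. If $\sigma=1$, then $\mu_1\leq\mu_0$.*

(β) *For every nondegenerate inner $I$, every interior point of any $X_x$ has an inner neighbourhood $J$ with $\mu_m(J)\leq\mu_m(I)$ for all $m$.*

(γ) *If $u,u'$ have interior coordinates and differ in finitely many of them, then for $a\in A(x)$,*

$$\mu_m\big(\langle h(x,a,u),h(x,a,u')\rangle\big)\leq\sigma\max_y\mu_{m+1}\big(\langle u(y),u'(y)\rangle\big).$$

**PROOF.** Put $q_n=\sigma^nN_n(I_0)$. There are infinitely many $n$ with $q_n=\max_{j\leq n}q_j$, and $q_n\to\infty$ along them. Fix a free ultrafilter on this set of indices, and take limits along it:

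$$\mu_m(I)\equiv\lim_n\ \sigma^{n-m}N_{n-m}(I)/q_n.$$

By (10), the quotient is at most $C(I_0,I)q_{n-m}/q_n\leq C(I_0,I)$. For $m=0$ and nondegenerate $I$, it is at least $1/C(I,I_0)$. Together with $N_{n-1}\leq N_n$, this gives (α).

Additivity follows from (8), since $q_n\to\infty$. Property (β) follows from Lemma 4 with $k=0$. Property (γ) follows from (9), since the limit commutes with a finite maximum. ∎

Normalized covering numbers, as in the construction of Haar measure, are the idea of [9]. The passage from a growth rate to a slope is analogous to Parry's theorem on interval maps [14]. With several states the $\mu_m$ cannot simply be added, because a sum does not commute with the maximum in (γ). We take their supremum first and restore additivity afterwards.

**PROOF OF THEOREM 2.** By (10), $\kappa$ does not depend on $I$. For $[s,t]\subset X_x$ we have $t-s\leq N_n([s,t])\,e_n(x)$. This gives $1/\kappa\leq\beta^*$ and $N_n(I_0)\to\infty$. Part (c) follows from (7) and the triangle inequality, which give

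$$d_x(s,t)\leq N_n([s,t])\,\rho^n\operatorname{diam}(X,d).$$

For (a) with $\rho<1$, apply Lemma 5 with $1/\kappa<\sigma<\rho$, and put

$$\Delta\equiv\sup_m(\sigma/\rho)^m\mu_m,\qquad\nu\equiv\sum_m(\sigma/\rho)^m\mu_m.$$

For $\rho=1$, apply it with $\sigma=1$, and put $\Delta=\nu=\mu_0$. In either case $\Delta$ is subadditive, $\nu$ is finite and additive, and $\mu_0\leq\Delta\leq\nu$. For $u,u'$ as in (γ),

$$\Delta\big(\langle h(x,a,u),h(x,a,u')\rangle\big)\leq\rho\max_y\Delta\big(\langle u(y),u'(y)\rangle\big).\tag{11}$$

Let $\lambda(I)$ be the supremum of $\sum_i\Delta(I_i)$ over the finite subdivisions of $I$ into adjacent intervals. Refinement does not decrease this sum, so $\lambda$ is additive. Also $\Delta\leq\lambda\leq\nu$. Define $\varphi_x$, up to a constant, by

$$\varphi_x(t)-\varphi_x(s)=\lambda([s,t])\qquad(s\leq t).$$

It is strictly increasing by (α). Subdividing $I_0$ produces nondegenerate intervals with arbitrarily small $\nu$. By (β), every interior point then has neighbourhoods with arbitrarily small $\nu$. So $\varphi_x$ is continuous.

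Let $u,u'$ be as in (γ), and let $r$ be the supremum on the right of (2). Join $u$ to $u'$ by the path $z(\tau)$, $0\leq\tau\leq1$, along which each coordinate is affine in $\tau$ in its scale $\varphi_y$. Take any subdivision of $\langle h(x,a,u),h(x,a,u')\rangle$. The continuous function $h(x,a,z(\tau))$ first reaches the successive division points at times $\tau_0<\dots<\tau_k$.

By (11) and $\Delta\leq\lambda$, the $i$th piece has $\Delta$-value at most $\rho r(\tau_i-\tau_{i-1})$. Summing and taking the supremum over subdivisions gives (2). General $u,u'$ are handled by the approximation at the end of the proof of Lemma 3.

For (b), let $u$ have interior coordinates and put $u_n=T_{f^-}^nu$. Since $S$ is finite and $\rho<1$, (2) shows that $\varphi_x(u_n(x))$ is a Cauchy sequence. On the other hand, $|u_n(x)-u^-(x)|\leq e_n(x)\to0$. The increasing function $\varphi_x$ therefore has a finite limit at $u^-(x)$. The same argument applies at $u^+(x)$, and (2) extends by continuity. ∎

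**REMARKS.** (1) Consider a Markov decision process with countable $S$, finite action sets and

$$h(x,a,u)=r(x,a)+\sum_yp(y\mid x,a)u(y),$$

where the discounting is included in $p$. The conditions of [13] are $|r(x,a)|\leq Mv(x)$ and $\sum_yp(y\mid x,a)v(y)\leq\rho v(x)$ with $\rho<1$. The intervals $X_x=[-Cv(x),Cv(x)]$ with $C=M/(1-\rho)$ then fit our model, and

$$e_{n+1}(x)=\max_a\sum_yp(y\mid x,a)e_n(y).$$

Hence $\beta^*\leq\rho$. For an affine map with finite matrix $B$, the same computation gives $e_n=|B|^ne_0$, with absolute values taken entrywise. If $e_0>0$, condition (ii) is thus the condition of [4] that $|B|$ have spectral radius below one.

(2) For nonlinear operators, weights alone do not suffice. The one-state map $s\mapsto\max(s-\frac12,0)$ on $[0,1]$ has $e_2=0$, but it contracts in no norm.

Nor can the conditions on plans be replaced by ordinary multistage contraction. Take two states and

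$$Uu=\big(\operatorname{median}(0,u(1),u(2)),\ 0\big).$$

This operator is monotone and nonexpansive, it leaves $[-1,1]^2$ invariant, and $U^2=0$. It sends $(0,1)$ and $(1,1)$ to $(0,0)$ and $(1,0)$. In every supremum metric, both pairs are at distance $d_1(0,1)$. The loss of the supremum form noted in [13] is therefore sometimes unavoidable.

(3) Uniqueness alone gives neither a contraction factor below one nor strict contraction in a utility scale. Take one state, $X=A=[0,1]$, and an irrational $c\in(\frac14,\frac34)$. Let $g_0$ interpolate linearly between the points $(0,0)$, $(c,\frac14)$, $(1,\frac54-c)$. Let $g_1$ interpolate linearly between $(0,\frac34-c)$, $(c,\frac34)$, $(1,1)$. Put

$$h(a,s)=(1-a)g_0(s)+ag_1(s).$$

Then (K1)–(K3) hold, and all slopes in $s$ lie in $(0,1]$. A nondegenerate interval keeps its length only if $a=1$ and it lies in $[0,c]$, or $a=0$ and it lies in $[c,1]$.

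Suppose $e_n$ did not tend to zero. By compactness there would be an infinite sequence of actions under which the lengths of the successive images of $[0,1]$ decrease to a positive limit. A limit of its shifts would give a sequence of images of constant positive length. Their midpoints stay away from $c$. They move by $\frac34-c$ when below $c$, and by $\frac14-c$ when above it. They therefore enter $[\frac14,\frac34]$ and follow an irrational rotation there, so they come arbitrarily close to $c$. This contradiction proves (ii).

However, $g_1$ maps $[\frac14,c]$ onto $[1-c,\frac34]$, and $g_0$ maps $[c,\frac34]$ onto $[\frac14,1-c]$. The two intervals and their two images both subdivide $[\frac14,\frac34]$. No scale can therefore make both images shorter than the originals. By Theorem 2, $\kappa=1$, and no supremum metric gives a factor below one. In the language of [9], weak time perspective cannot in general be improved to strong time perspective. Theorem 1(a) nevertheless provides a metric that is strictly decreased.

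(4) The order of $X_x$ enters the proof of Theorem 1 only in part (c). Parts (a) and (b) hold with the same proof when the $X_x$ are compact metric spaces, for instance sets of reward vectors or of distributions.

This also shows that stopping is needed only to cover values that no policy attains. Suppose that every plan without stopping has a unique valuation, and let $Y_x$ be the compact set of the resulting values at $x$. The product $Y=\prod_xY_x$ is invariant under the $T_f$. A stop with payoff in $Y_x$ can be replaced by a continuation with that value, so (i) holds on $Y$. Thus the $T_f$ strictly decrease a supremum metric on $Y$.

Under (K1) and (K3), $Y_x$ is a continuous image of a connected space and contains both ends of $X_x$. So $Y=X$, and in Theorem 2 it is enough to assume uniqueness for plans that never stop.

(5) In Theorem 2(b), the finite set $S$ may describe only the exogenous shocks of a recursive utility. Let a further state $k$, such as a stock level, range over an arbitrary set. For functions $W$ with $W(k,x)\in X_x$, consider

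$$(\tilde UW)(k,x)=\sup h\big(x,a,(W(k_y,y))_{y\in S}\big),$$

where the supremum is over any nonempty feasible set of choices $(a,(k_y)_y)$ depending on $(k,x)$. By (2), $\tilde U$ is a $\rho$-contraction for the complete metric

$$\sup_{k,x}|\varphi_x(W(k,x))-\varphi_x(W'(k,x))|.$$

One set of scales thus serves every control problem built on the given utility. For infinite $S$ we do not claim that the scales are bounded. Both theorems are existence results, and they do not give a formula as simple as the weight $[w(x)+c]^m$ of [13].
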